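# Sharp limits on the mixing assumption for nonnegative FARIMA models with uncorrelated error terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares inference for weak FARIMA models rests on a strong mixing assumption on the errors, and it is applied to nonnegative series such as squared returns. We study how far a theory of this kind can reach. Let $0<d<1/2$ be the memory parameter, and let $h$ be nondecreasing, unbounded and regularly varying. We prove that there is a weak FARIMA process which is bounded below, and whose errors have mixing coefficients $O(e^{-h(k)})$, if and only if $\sum_k k^{d-3/2}\sqrt{h(k)}<\infty$. Only a finite variance is assumed. The same test holds for absolute regularity and for the coupling coefficients of causal shifts, so geometric mixing and geometric moment contraction are both impossible. We then consider errors that are strongly mixing and obey the central limit theorem. If they mix at rate $k^{-\gamma}$, the process lies within $x$ of its lower bound with probability at most $x^{2\gamma/(1-2d)-o(1)}$, and a FARIMA$(0,d,0)$ example attains this exponent. The squared returns of a volatility model whose iid factor has a density bounded below near zero cannot have such errors, whatever the rate.

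**AMS subject classifications:** Primary 62M10; secondary 60G10, 91B84.

**Keywords:** Weak FARIMA models; Strong mixing; Nonnegative time series; Integral test; Volatility models.

## 1. Introduction

Many of the series in which long memory is observed are nonnegative. River flows, durations, counts and measures of volatility are examples. Such a series is commonly written as $Y_t=\mu+X_t$, where the centered process $X$ follows a FARIMA$(p,d,q)$ equation
$$a(L)(1-L)^dX_t=b(L)\epsilon_t. \tag{1}$$
Here $L$ is the back-shift operator, $a$ and $b$ are polynomials of degrees $p$ and $q$, and $|d|<1/2$. The model is called *strong* when the noise $\epsilon$ is iid, *semi-strong* when it is a martingale difference sequence, and *weak* when it is merely uncorrelated.

Boubacar Maïnassara, Esstafa and Saussereau [6] extended the weak ARMA theory of [9] to (1). They established the asymptotic normality of the least squares estimator, built confidence regions, and fitted the model to the squared returns of four stock indices. Their limit laws require the strong mixing coefficients of $\epsilon$ to decay at a polynomial rate. The same kind of assumption underlies the later works [3, 7]. As an alternative, [6] mentions the geometric moment contraction considered in [19]. Since $\epsilon$ is not observed, it is not clear which series satisfy these assumptions. It is therefore not clear how much would be gained by weakening them, or lost by strengthening them.

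Let us review what is known. A Gaussian FARIMA process with $d\neq0$ is not strongly mixing [15]. Other failures of mixing are given in [1, 2]. These results concern the observed process and not its innovations. Nonnegative long memory processes with martingale difference innovations do exist, as shown by the binary process of Hammond and Sheffield [14] and the FIGARCH solutions of Giraitis, Surgailis and Škarnulis [11]. For iid innovations, the marginal density of a long memory linear process is smooth under a mild condition [10]. We know of no earlier result on how fast the innovations of a nonnegative long memory process can mix.

This work makes three contributions. The first is an exact integral test for the mixing rates compatible with nonnegativity when $d>0$ (Theorems 1 and 2, Corollary 3). For instance, the rate
$$\exp\{-k^{1-2d}(\log k)^{-c}\}$$
is possible if and only if $c>2$. The second concerns a mixing noise that obeys the central limit theorem. We bound the characteristic function and the lower tail of $X_0$ in terms of the mixing rate, with an exponent that is optimal for $d>0$ (Theorem 4, Corollary 5). It follows that the assumption of [6] forces a marginal density with 29 continuous derivatives when $d>0$. The third is that, for the usual volatility models, the noise of the squared returns cannot both be strongly mixing and obey the central limit theorem (Theorem 6). Hence no weakening of the rate in [6] that retains these two properties can cover such models.

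These results limit the range of application of the theory. They do not say that the least squares estimator behaves badly outside that range.

Section 2 presents the assumptions and the integral test. Section 3 deals with the marginal distribution and with squared returns. Section 4 concludes, and Section 5 contains the proofs.

## 2. Mixing rates compatible with nonnegativity

### 2.1. Notations and assumptions

The next two assumptions are in force throughout.

**(A0):** The process $\epsilon$ is strictly stationary, centered and uncorrelated, with variance $0<\sigma^2<\infty$.

**(A1):** We have $a(0)=b(0)=1$, and neither polynomial vanishes in the closed unit disk.

By the solution of (1) we mean the $\mathbb L^2$-convergent series
$$X_t=\sum_{j\ge0}\psi_j\epsilon_{t-j},\qquad\text{where}\quad \sum_{j\ge0}\psi_jz^j=(1-z)^{-d}\,\frac{b(z)}{a(z)}.$$
The series $\mu+X_t$ is nonnegative when $X_0\ge-\mu$ almost surely.

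Let $\mathcal F_s^t=\sigma(\epsilon_u,\ s\le u\le t)$. The strong mixing coefficients of the noise are
$$\alpha(k)=\sup\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:\ A\in\mathcal F_{-\infty}^0,\ B\in\mathcal F_k^\infty\}.$$
The coefficient of absolute regularity $\beta(k)$ is the total variation distance between the joint law of $(\epsilon_t)_{t\le0}$ and $(\epsilon_t)_{t\ge k}$ and the product of their laws. It satisfies $\alpha(k)\le\beta(k)$.

We call $\epsilon$ a *causal shift* if $\epsilon_t=G(\eta_t,\eta_{t-1},\dots)$ for an iid sequence $\eta$. In that case a star marks a variable recomputed after $(\eta_s)_{s\le0}$ is replaced by an independent copy. Following [21], we put
$$\delta(k)=\|\epsilon_k-\epsilon_k^*\|_2.$$
Geometric moment contraction of order two means that $\delta(k)$ decays geometrically. Any statement about $\delta$ includes the assumption that $\epsilon$ is a causal shift.

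The limit laws of [6] use the following assumption with $\tau=4$. We keep its label.

**(A4):** For some $0<\nu\le1$ we have $\mathbb E|\epsilon_0|^{\tau+\nu}<\infty$ and $\sum_k(k+1)^{m-2}\alpha(k)^{\nu/(m+\nu)}<\infty$ for $m=1,\dots,\tau$.

In Section 3 we use a much weaker condition.

**(M):** We have $\alpha(k)\to0$, and $n^{-1/2}(\epsilon_1+\dots+\epsilon_n)$ converges in law to $\mathcal N(0,\sigma^2)$.

Assumption **(A4)** with any $\tau\ge2$ implies **(M)**, by Ibragimov's central limit theorem [17]. In the semi-strong case **(M)** reduces to $\alpha(k)\to0$. Indeed, mixing implies ergodicity, and a stationary ergodic martingale difference sequence in $\mathbb L^2$ obeys the central limit theorem [4].

Finally, a *rate function* is a nondecreasing unbounded map $h$ from the positive integers to $[0,\infty)$.

### 2.2. The integral test

We begin with the lower bound. It needs no moment beyond the variance.

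**Theorem 1** (Lower bound). *Let $0<d<1/2$, and let $h$ be a regularly varying rate function such that*
$$\sum_{k\ge1}k^{d-3/2}\sqrt{h(k)}=\infty.$$
*If $\alpha(k)=O(e^{-h(k)})$, or if $\delta(k)=O(e^{-h(k)})$, then the support of $X_0$ is unbounded below and above.*

See Subsection 5.2 for the proof. The matching example also controls how often the process approaches its lower bound.

**Theorem 2** (Construction). *Let $0<d<1/2$, and let $h$ be a rate function such that $\sum_kk^{d-3/2}\sqrt{h(k)}<\infty$. Put*
$$T(k)=\sum_{j\ge k}j^{d-3/2}\sqrt{h(j)+\log j}.$$
*There is a bounded martingale difference sequence $\epsilon$, which satisfies* **(A0)** *and is a causal shift, and a constant $K$, such that:*

1. *$X=(1-L)^{-d}\epsilon$ takes its values in $[-1,1]$;*
2. *$\beta(k)+\delta(k)^2\le Ke^{-h(k)}$ for all $k$;*
3. *$\mathbb P\{X_0+1\le KT(k)\}\ge\frac14e^{-h(k)}$ for all large $k$.*

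The construction is carried out in Subsection 5.3.

**Corollary 3** (Integral test). *Fix $a$, $b$ and $0<d<1/2$, and let $h$ be a regularly varying rate function. There is a noise with $\alpha(k)=O(e^{-h(k)})$ for which the solution of (1) is bounded below if and only if*
$$\sum_{k\ge1}k^{d-3/2}\sqrt{h(k)}<\infty.$$
*The equivalence remains true if $\alpha$ is replaced by $\beta$ or $\delta$. It also remains true if the solution is required to be bounded and semi-strong.*

Necessity is Theorem 1. For sufficiency, apply Theorem 2 to $2h$, and then apply the filter $b(L)/a(L)$, whose coefficients are absolutely summable.

**Remark 1.** Take $h(k)=k^c$ with $0<c<1-2d$. The noise of Theorem 2 then satisfies **(A4)** for every $\tau$, so the asymptotic normality theorem of [6] does cover some nonnegative series. By Theorem 1, a refinement that requires geometric mixing or geometric moment contraction covers none with $d>0$.

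## 3. Mixing rates and the marginal distribution

### 3.1. Smoothness and the lower tail

We now turn to slower rates, including the polynomial ones in **(A4)**. Write $\varphi(u)=\mathbb Ee^{\mathrm iuX_0}$.

**Theorem 4.** *Let $0<|d|<1/2$ and assume* **(M)**. *Suppose that $\alpha(k)=O(e^{-h(k)})$ for a rate function with $h(k)=k^{o(1)}$. Then, for each $0<\kappa<1$ and all large $k$,*
$$\sup_{|u|\ge k^{1/2-d+\kappa}}|\varphi(u)|\le e^{-(1-\kappa)h(k)}. \tag{2}$$
*If moreover $X_0\ge-\mu$ almost surely, then for all large $k$,*
$$\mathbb P\{X_0+\mu\le k^{d-1/2-\kappa}\}\le e^{-(1-\kappa)h(k)}. \tag{3}$$

For such $h$ we have $T(k)=k^{d-1/2+o(1)}$. Thus, when $d>0$, Theorem 2 shows that (3) is optimal up to the arbitrarily small $\kappa$. For polynomial rates this reads as follows.

**Corollary 5.** *Let $\gamma>0$ and $\theta^*=2\gamma/(1-2d)$.*

1. *Suppose that $0<|d|<1/2$, that* **(M)** *holds and that $\alpha(k)=O(k^{-\gamma})$. Then $\varphi(u)=O(|u|^{-\theta})$ as $|u|\to\infty$, for every $\theta<\theta^*$. If $X_0\ge-\mu$, then also $\mathbb P(X_0+\mu\le x)=O(x^\theta)$ as $x\downarrow0$.*
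2. *For $0<d<1/2$, there is a semi-strong FARIMA$(0,d,0)$ process with values in $[-1,1]$ such that $\beta(k)=O(k^{-\gamma})$ and, for some $c>0$ and all small $x$,*
$$\mathbb P(X_0+1\le x)\ge c\,\big(x/\sqrt{\log(1/x)}\big)^{\theta^*}.$$
*For this process, both bounds of the first part fail for every $\theta>\theta^*$.*

Both statements are proved in Subsection 5.4.

**Remark 2.** Under **(M)**, the function $h(k)=\min\{\log(1/\alpha(k)),\log k\}$ is always admissible in Theorem 4. Hence $\varphi(u)\to0$, and $X_0$ has no atom. A count series with $d\ne0$ therefore never satisfies **(M)**.

**Remark 3.** Since $\alpha$ is nonincreasing and $\nu\le1$, Assumption **(A4)** with $\tau=4$ gives $\alpha(k)=O(k^{-15})$. For $d>0$ this yields $\theta^*>30$, so $X_0$ has a density of class $C^{29}$ on $\mathbb R$.

### 3.2. Application to squared returns

Let $r_t$ be a series of returns with $r_t^2=\mu+X_t$ and $d>0$. By Corollary 5, Assumption **(A4)** with $\tau=4$ would force $\mathbb P(|r_0|\le x)=O(x^{60})$.

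Suppose instead that $r_0$ has a density bounded below near zero, so that $\mathbb P(r_0^2\le x)\ge c\sqrt x$ for small $x$. Under **(M)**, the rate $\alpha(k)=O(k^{-\gamma})$ is then possible only if
$$\gamma\le(1-2d)/4.$$
The four estimates of $d$ reported in [6] range from $0.2338$ to $0.4506$. The corresponding bounds on $\gamma$ are all below $0.14$.

For a volatility model, even these slow rates are excluded.

**Theorem 6.** *Let $0<d<1/2$ and $\mu+X_t=V_tZ_t$, where $V$ is nonnegative and strictly stationary. Suppose that the $Z_t$ are nonnegative and identically distributed, and that $Z_t$ is independent of $\sigma(V_s,\ s\le t;\ Z_s,\ s<t)$. Suppose also that*
$$\mathbb P(Z_0\le x)\ge cx^\theta\quad\text{for all small }x>0,$$
*with $c>0$ and $0<\theta<2/(1-2d)$. Then* **(M)** *fails. In particular, if $\epsilon$ is a martingale difference sequence, it is not strongly mixing.*

The proof is in Subsection 5.5.

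**Remark 4.** Let $r_t=\sigma_tz_t$, where $z_t$ is iid with a density bounded below near zero, and is independent of the stationary volatility $\sigma_t$ and of the past. Theorem 6 applies to $r_t^2$ with $\theta=1/2$ and to $|r_t|$ with $\theta=1$. No form of the volatility is assumed.

## 4. Conclusion

For long memory FARIMA models, a mixing assumption on the errors strongly restricts the marginal law of the data. Nonnegativity alone limits the rate, by an exact integral test. Under **(M)**, mass near the lower bound limits it further, and the usual volatility models are excluded altogether. Inference for their squared returns needs another justification, for example a martingale argument.

Our results do not affect the consistency theorem of [6], which uses only ergodicity. They also leave aside conditions stated in terms of cumulants alone. We have not determined the optimal lower tail when $h(k)$ grows like a positive power of $k$.

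## 5. Proofs

The letter $K$ stands for a finite constant whose value is unimportant. It may depend on the model and on the law of the noise. Except in Subsection 5.3, we rescale so that $\sigma=1$. For a finite set $B$ of times, let
$$S_B=\sum_{t\in B}\epsilon_t,\qquad \bar S_B=S_B/\sqrt{|B|}.$$
We write $S_\ell$ and $\bar S_\ell$ when $B=\{1,\dots,\ell\}$.

### 5.1. Preliminary results

By **(A0)**, $\|\sum c_t\epsilon_t\|_2^2=\sum c_t^2$. For $d\neq0$, Stirling's formula and the geometric decay of the coefficients of $b/a$ give
$$\psi_j\sim c_0j^{d-1},\qquad\psi_{j+1}-\psi_j=O(j^{d-2}),\qquad c_0=\frac{b(1)}{a(1)\Gamma(d)}. \tag{4}$$
When $d>0$, we have $c_0>0$, and the causal filter that recovers $\epsilon$ from $X$ has absolutely summable coefficients.

We use two classical inequalities. If $U$ is $\mathcal F_{-\infty}^0$-measurable, $V$ is $\mathcal F_k^\infty$-measurable and $1/r+1/s<1$, then Davydov's inequality [8] states that
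$$|\mathrm{Cov}(U,V)|\le K\alpha(k)^{1-1/r-1/s}\|U\|_r\|V\|_s. \tag{5}$$
If $U_1,\dots,U_n$ are complex variables of modulus at most one, depending on successive time intervals at distance at least $k$ from one another, then by [20],
$$\Big|\mathbb E\prod U_i-\prod\mathbb EU_i\Big|\le16(n-1)\alpha(k). \tag{6}$$

A rapidly mixing white noise can have $\bar S_\ell\to0$ in probability [16]. Our first lemma shows that a lower bound on $X$ prevents this. Its proof starts from Gordin's martingale decomposition [12].

**Lemma 1.** *Let $d>0$ and $X_0\ge-\mu$. Suppose that $\alpha(k)=O(e^{-k^c})$ or $\delta(k)=O(e^{-k^c})$ for some $c>0$. Then*
$$\liminf_{\ell\to\infty}\mathbb E[\bar S_\ell\tanh\bar S_\ell]>0.$$

*Proof.* Suppose not. Then $\bar S_\ell\to0$ in probability along a subsequence, and hence in $\mathbb L^{3/2}$, because $\|\bar S_\ell\|_2=1$. Put
$$\xi_t=\sum_{j\ge1}\mathbb E[\epsilon_{t+j}\mid\mathcal F_{-\infty}^t].$$
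By (5) and duality, the $j$-th term has $\mathbb L^{3/2}$ norm at most $K\alpha(j)^{1/6}$ and $\mathbb L^2$ norm at most $K\alpha(j)^{1/4}\|\epsilon_0\|_4$. For a causal shift, its $\mathbb L^2$ norm is at most $\delta(j)$. In both cases the series converges in $\mathbb L^{3/2}$.

The variables $D_t=\epsilon_t+\xi_t-\xi_{t-1}$ are stationary martingale differences. The Cauchy–Schwarz and Burkholder inequalities give
$$\sqrt\ell\,\mathbb E|D_0|\le\mathbb E\Big(\sum_{t=1}^\ell D_t^2\Big)^{1/2}\le K\|S_\ell+\xi_\ell-\xi_0\|_{3/2}.$$
Hence $D_0=0$, that is, $\epsilon_t=\xi_{t-1}-\xi_t$. If $\xi_0\in\mathbb L^2$, this contradicts $\|S_\ell\|_2=\sqrt\ell$. The case of a causal shift is thus settled. In the mixing case it remains to prove that $\epsilon_0\in\mathbb L^4$.

Let $A\in\sigma(\epsilon_0)$ have positive probability. The constants below do not depend on $A$. Put
$$v_t=\mathbb E[\epsilon_t\mid A],\qquad u_t=\mathbb E[X_t\mid A]=\sum_{j\ge0}\psi_jv_{t-j}\ge-\mu.$$
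By (5), $|v_t|\le K\alpha(|t|)^{1/2}/\mathbb P(A)$ for $t\ne0$. There is therefore an integer $m$ with
$$1\le m\le K\log^{1/c}(e/\mathbb P(A))\qquad\text{and}\qquad\sum_{|t|>m}|t||v_t|\le1.$$
Moreover, $\sum_{|t|\le n}v_t=\mathbb E[\xi_{-n-1}-\xi_n\mid A]$ has Cesàro limit zero by the ergodic theorem. Thus $\sum_tv_t=0$.

Let $\Psi_j=\sum_{i=0}^j\psi_i$, with $\Psi_j=0$ for $j<0$. Treating $|s|\le n/2$ and $|s|>n/2$ separately, we get from (4) that $|\Psi_{n-s}-\Psi_n|\le K|s|n^{d-1}$. Put $V=\max_{|t|\le m}|v_t|$. For $n\ge m$,
$$\sum_{t\le n}u_t=\sum_sv_s(\Psi_{n-s}-\Psi_n)\le Kn^{-1/2}(m^2V+1).$$
We also have $\sum_{t<-m}|u_t|\le K\sum_{s<-m}|s||v_s|\le K$. Since $u_t\ge-\mu$, the negative parts of the $u_t$, $t\le n$, therefore sum to at most $Kn$. Applying the inverse filter, we obtain
$$V\le K\sum_{t\le n}|u_t|\le K(n^{-1/2}m^2V+n).$$
Taking for $n$ a large constant multiple of $m^4$ gives $V\le Km^4$. With $A=\{\pm\epsilon_0>x\}$, this yields
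$$x\le K\log^{4/c}\big(e/\mathbb P(\pm\epsilon_0>x)\big)$$
whenever the probability is positive. So all moments of $\epsilon_0$ are finite. ∎

To a finite interval $B$ of times we attach the weight
$$w_B=2-\tanh\bar S_B\in[1,3].$$
Let $\vartheta(k)$ denote either $\alpha(k)^{1/2}$ or, for a causal shift, $\sum_{j\ge k}\delta(j)$.

**Lemma 2.** *Let $J$ and $J'$ be sets of times, one of which precedes the other by at least $k$. Let $W=c+\sum_{t\in J}c_t\epsilon_t$. Let $\Pi$ and $\Pi'$ be products of weights of disjoint intervals contained in $J$ and $J'$ respectively, with at most $N$ factors in all. Then, for an absolute constant $K_0$,*
$$|\mathrm{Cov}(W\Pi,\Pi')|\le K_03^N\vartheta(k)\|W\|_2.$$

*Proof.* In the mixing case this is (5). For a causal shift, translate time so that the earlier set lies in $(-\infty,0]$ and the later one in $[k,\infty)$. The covariance is then $\mathbb E[U(V-V^*)]$, where $U$ is the earlier variable and $V$ the later one.

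As $\tanh$ is 1-Lipschitz, a product of $n$ later weights differs from its starred version by at most $3^n\vartheta(k)$ in $\mathbb L^2$. If $J$ is the later set, then also $\|W-W^*\|_2\le\vartheta(k)\sup|c_t|\le\vartheta(k)\|W\|_2$. The Cauchy–Schwarz inequality gives the result. ∎

### 5.2. Proof of Theorem 1

By symmetry, it suffices to derive a contradiction from $X_0\ge-\mu$. We construct probability densities under which the mean of $X_0$ tends to $-\infty$. They are modeled on the Riesz products used for lacunary series [22]. The Cantor-like arrangement of the blocks is in the spirit of [18].

Since the series diverges, the index of regular variation of $h$ is at least $1-2d$. Replacing $h(k)$ by $\min\{h(k),k^{1-d}\}$ preserves the divergence, so we may assume that the index $\lambda$ satisfies $0<\lambda<1$. Under either hypothesis, $\vartheta(k)\le Ke^{-h(k)/2}$. By Lemma 1, there is $0<c_1<1$ such that
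$$\mathbb E[\bar S_\ell\tanh\bar S_\ell]\ge6c_1\quad\text{for all large }\ell. \tag{7}$$

**⋄ Step 1: the blocks.** For $s\ge0$, let
$$g_s=\min\{k\ge1:h(k)\ge\Lambda2^s\},\qquad\ell_s=\lceil2^{-s}g_s\rceil.$$
We fix $\Lambda$ so large that
$$2K_0\sum_{s\ge0}27^{2^s}\vartheta(g_s)\le c_1. \tag{8}$$
The generalized inverse of $h$ is regularly varying with index $1/\lambda$ [5, Theorem 1.5.12]. Hence $g_{s+1}/g_s\to2^{1/\lambda}>2$, and $\ell_s$ eventually grows geometrically.

Let $v(i)$ be the exponent of 2 in the integer $i\ge1$. We say that $i$ is of generation $m$ if $2^m\le i<2^{m+1}$. Partition the lags $0,1,2,\dots$ into consecutive intervals $I_1,I_2,\dots$. For $i$ of generation $m$, the interval $I_i$ consists of three parts, in this order:

- a margin of length $g_{v(i)}$;
- a block of length $\ell_m$;
- a margin of length $g_{v(i+1)}$.

Let $j_i$ be the first lag of the block, and let $B_i$ be the set of times $-j$ with $j$ in the block. Define $W_i$ and $R_i$ by
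$$W_i=\sum_{j\in I_i}\psi_j\epsilon_{-j}=\psi_{j_i}S_{B_i}+R_i.$$

Generation $m$ has total length at most $2^m\ell_m+K\sum_{s\le m+1}2^{m-s}g_s\le Kg_m$. For $m\ge1$ it is preceded by a margin of length $g_m$. Its lags therefore lie in $[g_m,Kg_m]$. Since $\ell_m=o(g_m)$, (4) shows that $\psi_j/\psi_{j_i}\to1$ uniformly over each block. Summing over generation $m$ gives, for some $c_2>0$ and all large $m$,
$$\sum_i\psi_{j_i}\sqrt{\ell_m}\ge c_2\,g_m^{d-1}2^m\sqrt{\ell_m}, \tag{9}$$
$$\sum_i\|R_i\|_2\le Kg_m^{d-1}2^m\Big\{o(\sqrt{\ell_m})+\sum_{s\le m+1}2^{-s/2}\sqrt{\ell_s}\Big\}=o\big(g_m^{d-1}2^m\sqrt{\ell_m}\big). \tag{10}$$
The last step is dominated convergence, as $\ell_m\to\infty$ and $\ell_s\le K\ell_m$ for $s\le m+1$.

**⋄ Step 2: the change of measure.** For a finite set $C$ of nonnegative integers, let $\Pi_C=\prod_{i\in C,\,i\ge1}w_{B_i}$. Fix $n$ and put $\Pi=\Pi_{[0,2^n)}$.

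Fix $1\le i<2^n$. For $0\le s\le n$, let $C_s$ be the dyadic interval of $2^s$ integers that contains $i$, and let
$$e_s=\mathbb E[W_i\Pi_{C_s}]/\mathbb E\Pi_{C_s}.$$
Since $1\le\Pi_{C_s}\le3^{2^s}$, we have $\|W_i-e_s\|_2\le2\cdot3^{2^s}\|W_i\|_2$. The variable $(W_i-e_s)\Pi_{C_s}$ is centered, so
$$e_{s+1}-e_s=\frac{\mathrm{Cov}\big((W_i-e_s)\Pi_{C_s},\ \Pi_{C_{s+1}\setminus C_s}\big)}{\mathbb E\Pi_{C_{s+1}}}.$$
The second half of $C_{s+1}$ starts at an index $i'$ with $v(i')=s$. A margin of length $g_s$ therefore separates the blocks indexed by $C_{s+1}\setminus C_s$ from the intervals indexed by $C_s$. Lemma 2, with $N=2^{s+1}$, and (8) give
$$|e_n-e_0|\le c_1\|W_i\|_2.$$

If the generation $m$ of $i$ is large, (7) gives $e_0\le-2c_1\psi_{j_i}\sqrt{\ell_m}+3\|R_i\|_2$. Consequently
$$\mathbb E[W_i\Pi]/\mathbb E\Pi\le-c_1\psi_{j_i}\sqrt{\ell_m}+4\|R_i\|_2. \tag{11}$$
For the finitely many other $i$, the left side is at most $4\|W_i\|_2$.

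**⋄ Step 3: summation.** The remainder $X_0-\sum_{i<2^n}W_i$ is centered and is separated from the blocks of $\Pi$ by a margin of length $g_n$. By Lemma 2 and (8), its contribution to $\mathbb E[X_0\Pi]/\mathbb E\Pi$ is bounded in $n$. From (9)–(11) we get constants $K$ and $c_3>0$, independent of $n$, such that
$$-\mu\le\frac{\mathbb E[X_0\Pi]}{\mathbb E\Pi}\le K-c_3\sum_{m<n}2^{m/2}g_m^{d-1/2}.$$
On the other hand, $h(k)<\Lambda2^{m+1}$ for $k<g_{m+1}$, so
$$\sum_{g_m\le k<g_{m+1}}k^{d-3/2}\sqrt{h(k)}\le K2^{m/2}g_m^{d-1/2}.$$
Together, these two bounds contradict the divergence of the series. ∎

### 5.3. Proof of Theorem 2

Here $p=q=0$, and the $\psi_j$ are positive and decreasing. We have $(1-z)^d=1-\sum_{l\ge1}\pi_lz^l$, with $\pi_l>0$ and $\sum\pi_l=1$. Put
$$h_i=h(2^{i+4}),\qquad p_i=e^{-h_i}-e^{-h_{i+1}},\qquad M_i^2=2^{i+3}(h_i+4i),\qquad\rho_j=\sum_{i\ge j}\psi_{2^i}(M_i+2).$$
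Comparing the $i$-th term of $\rho_j$ with the terms of $T$ of index in $[2^{i+5},2^{i+6})$ gives
$$\rho_j\le KT(2^{j+5}). \tag{12}$$
Fix $i_0\ge1$ such that $\rho_{i_0}<1/2$ and $h_{i_0}\ge3$.

**⋄ Step 1: the construction.** For each level $j\ge i_0$ and each site $s\in\mathbb Z$, we draw two objects. All draws are independent.

The first is a *mark*, which is present with probability $2^{-j}p_j$.

The second is a *pulse*, which is a finite stretch of the innovations of the binary process of [14], started from a zero past. Set $x_t=0$ for $t<s$. For $s\le t<s+2^j$, draw successively $x_t\in\{-1,1\}$ with conditional mean $\sum_l\pi_lx_{t-l}$. The pulse is
$$\zeta_t=(1-\rho_j)\Big(x_t-\sum_l\pi_lx_{t-l}\Big),\qquad s\le t<s+2^j.$$
It satisfies $|\zeta_t|\le2$ and
$$\sum_{u=s}^t\psi_{t-u}\zeta_u=(1-\rho_j)x_t. \tag{13}$$

A *configuration* is a family of initial segments of pulses that occupy disjoint sets of times. Those times are said to be *covered*. The associated sequence equals the pulse at covered times and zero elsewhere.

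To *cut* a configuration along an interval $I$ is to remove, from every segment that meets $I$, its first time in $I$ and all its later times. The effect on the sequence is to set it to zero on an interval that contains $I$.

We start from the empty configuration and perform stages $i=i_0,i_0+1,\dots$. Stage $i$ has two parts.

(a) A mark of level $i$ is accepted if no other mark of level $i$ lies within distance $3\cdot2^i$. For every accepted mark, at $s$ say, cut along $[s-2^i,s+2^{i+1})$. Then insert the level $i$ pulses of the accepted sites. Call the resulting sequence $\tilde\epsilon^{(i)}$.

(b) A time $u$ is an *alarm* of level $i$ if $|\sum_{t\in I}\tilde\epsilon_t^{(i)}|>M_i$ for some interval $I$ of length at most $2^i$ that ends at $u$. Cut along $(u,u+2^i]$ for every alarm $u$. Call the resulting sequence $\epsilon^{(i)}$.

We put $\epsilon^{(i)}=0$ for $i<i_0$.

**⋄ Step 2: the martingale property and the limit.** Let $\mathcal G_t$ be generated by all the marks and by the values of all pulses at times up to $t$. An alarm affects only later times. By induction, at each stage $\mathcal G_{t-1}$ determines whether $t$ is covered, and by which pulse. Hence $\tilde\epsilon^{(i)}$ and $\epsilon^{(i)}$ are martingale differences for $(\mathcal G_t)$, bounded by 2. Azuma's inequality gives
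$$\mathbb P(u\text{ is an alarm of level }i\mid\text{marks})\le2^{i+1}e^{-M_i^2/2^{i+3}}\le4^{-i}e^{-h_i}. \tag{14}$$
Stage $i$ changes the configuration at $t$ only if a mark or an alarm of level $i$ lies within $3\cdot2^i$ of $t$. Therefore
$$\mathbb P\big(\text{stage }i\text{ makes a change in }[1,2^{i+4}]\big)\le K(p_i+2^{-i}e^{-h_i}). \tag{15}$$
These bounds are summable, so the configuration at each time is almost surely constant from some stage on. Let $\epsilon$ be the limiting sequence. It is a strictly stationary martingale difference sequence bounded by 2.

**⋄ Step 3: the dependence coefficients.** Let $\eta_t$ collect, for all $i$, the mark and the pulse of level $i$ at site $t+4\cdot2^i$. The $\eta_t$ are iid. By the *state* at $t$ we mean the value of the sequence at $t$, together with the starting site of the segment that covers $t$, if there is one.

The state at $t$ after part (a) of stage $i$ depends only on the previous state at $t$ and on the level $i$ objects at sites in $(t-6\cdot2^i,t+4\cdot2^i]$. These objects are functions of $\eta_s$, $t-10\cdot2^i<s\le t$. The state at $t$ after part (b) depends only on the states after part (a) at times in $(t-3\cdot2^i,t]$. By induction, the state at $t$ after stage $i$ is a function of $\eta_s$, $t-2^{i+4}<s\le t$. In particular, $\epsilon$ is a causal shift and the limiting configuration is ergodic.

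For $t\ge k$, let $\epsilon'_t=\epsilon_t^{(i)}$, where $i$ is the largest integer with $2^{i+4}\le t$. These variables depend only on $(\eta_s)_{s\ge1}$. By (15),
$$\mathbb P(\epsilon_t\ne\epsilon_t'\text{ for some }t\ge k)\le K\sum_{i\ge i_0,\ 2^{i+4}>k}(p_i+2^{-i}e^{-h_i})\le Ke^{-h(k)}.$$
The same bound holds for $\epsilon^*$ in place of $\epsilon$. Thus $(\epsilon_t^*)_{t\ge k}$ is a copy of $(\epsilon_t)_{t\ge k}$ that is independent of $\mathcal F_{-\infty}^0$ and differs from it with probability at most $Ke^{-h(k)}$. This proves assertion 2.

**⋄ Step 4: the bound on $X$.** We use the following observation twice. If we remove from an interval $I$ a union of intervals, each at least as long as $I$, then what remains is an interval, possibly empty.

We first claim that
$$\Big|\sum_{t\in I}\epsilon_t^{(i)}\Big|\le M_i+2\quad\text{for every interval }I\text{ with }|I|\le2^i. \tag{16}$$
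By the observation, the sum is either zero or equal to the sum of $\tilde\epsilon^{(i)}$ over an interval $[u,v]\subset I$ that is untouched by the cuts of part (b). In the second case $v-1$ is not an alarm. The sum over $[u,v-1]$ is then at most $M_i$ in absolute value, and (16) follows.

Now let $t$ be covered, in the limiting configuration, by a pulse of level $j$ that starts at $s$. No pulse inserted at a stage $i'>j$ meets $[s-2^{i'},s)$. Otherwise the interval cut for that pulse would contain $s$, and our pulse would have been removed. This has two consequences.

- The sequence $\epsilon$ vanishes on $[s-2^j,s)$, because that interval was cut at stage $j$.
- For $i\ge j$, consider $J_i=[s-2^{i+1},s-2^i)$. On $J_i$, the stages after $i$ only set the sequence to zero on intervals longer than $J_i$. So $\epsilon$ equals $\epsilon^{(i)}$ on a subinterval of $J_i$ and vanishes on the rest.

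By (16), summation by parts and the monotonicity of $\psi$,
$$\Big|\sum_{u\in J_i}\psi_{t-u}\epsilon_u\Big|\le\psi_{2^i}(M_i+2).$$
Summing over $i\ge j$ and using (13), we obtain
$$|X_t-(1-\rho_j)x_t|\le\rho_j,\qquad\text{and hence}\qquad1-2\rho_j\le|X_t|\le1. \tag{17}$$

At a time that is not covered, $\epsilon_t=0$, so $X_t=\sum_l\pi_lX_{t-l}$. Thus $U_t=(|X_t|-1)^+$ satisfies
$$U_t\le\mathbf 1\{t\text{ is not covered}\}\sum_l\pi_lU_{t-l}.$$
Taking expectations, and using stationarity and $\sum\pi_l=1$, we get
$$\mathbb E\Big[\mathbf 1\{t\text{ is covered}\}\sum_l\pi_lU_{t-l}\Big]=0.$$
So $U$ vanishes before every covered time. Step 5 shows, without using assertion 1, that a given time is covered with positive probability. By ergodicity there are arbitrarily late covered times. Hence $U\equiv0$, which is assertion 1.

**⋄ Step 5: the mass near the bound.** Condition on a mark of level $j$ at $s$. Its pulse is inserted and never cut, unless for some $i\ge j$ there is another mark of level $i$ within $3\cdot2^i$ of $s$, or an alarm of level $i$ in $[s-2^i,s+2^i)$. By (14), this exception has conditional probability at most
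$$\sum_{i\ge j}(7p_i+2^{1-i}e^{-h_i})\le9e^{-h_j}\le\tfrac12.$$
Time 0 is covered by at most one pulse. It is therefore covered by a pulse of level at least $j$ with probability at least $\frac12\sum_{i\ge j}p_i=\frac12e^{-h_j}$.

Changing the sign of every pulse shows that $X_0$ is symmetric. By (17),
$$\mathbb P(X_0+1\le2\rho_j)\ge\tfrac14e^{-h_j}.$$
In particular $\epsilon$ is not zero, so **(A0)** holds. Given a large $k$, choose $j$ with $2^{j+4}\le k<2^{j+5}$. Then $h_j\le h(k)$, and $\rho_j\le KT(k)$ by (12). This is assertion 3. ∎

### 5.4. Proofs of Theorem 4 and Corollary 5

**⋄ Step 1: a bound on the characteristic function.** We show that for each $0<\omega<1$ there is $K_\omega$ such that
$$|\varphi(u)|\le(64\omega)^N+e^{8N}\alpha(k) \tag{18}$$
whenever $k\ge K_\omega$, $N\ge1$ and $|u|\ge K_\omega N^{1-d}k^{1/2-d}$. Extracting small factors from separated blocks is a classical device; see for example [13].

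Choose $v>0$ with $e^{-v^2/2}=\omega/4$, and an integer $R$ with $(v+1)/\sqrt R\le\omega$. Put
$$j_*=\Big\lceil\big(|uc_0|\sqrt{Rk}/v\big)^{1/(1-d)}\Big\rceil.$$
Starting at lag $j_*$, lay out $3N$ gaps of length $k$, with a block of length $Rk$ between any two consecutive gaps.

The ratio $j_*/(Nk)$ is as large as we wish when $K_\omega$ is large. By (4), we may therefore assume that $u\psi_j\sqrt{Rk}$ is within $\omega/4$ of $v\,\mathrm{sign}(uc_0)$ on all these gaps and blocks. Write $W_I=\sum_{j\in I}\psi_j\epsilon_{-j}$. For a block $B$ and a gap $G$, **(A0)** and **(M)** then give, for large $k$,
$$|\mathbb Ee^{\mathrm iuW_B}|\le\frac\omega4+|\mathbb Ee^{\mathrm iv\bar S_{Rk}}|\le\omega,\qquad\mathbb E|e^{\mathrm iuW_G}-1|\le\frac{v+1}{\sqrt R}\le\omega.$$

Let $\chi_G=e^{\mathrm iuW_G}-1$, and let $F$ be the factor of $e^{\mathrm iuX_0}$ that comes from the lags outside the gaps. Then
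$$\varphi(u)=\sum_{\mathcal S}\mathbb E\Big[F\prod_{G\in\mathcal S}\chi_G\Big],$$
where $\mathcal S$ runs over the $8^N$ sets of gaps. There are two cases.

- If $|\mathcal S|\ge N$, take absolute values and apply (6) to $N$ of the variables $|\chi_G|/2$. The term is at most $8^N(\omega^N+16N\alpha(k))$ in modulus.
- If $|\mathcal S|<N$, there are $N$ blocks with no adjacent gap in $\mathcal S$. The integrand splits into at most $2N+1$ factors separated by gaps, and $N$ of these factors are the variables $e^{\mathrm iuW_B}$ of those blocks. By (6), the term is at most $2^N(\omega^N+32N\alpha(k))$ in modulus.

Since $64^N\cdot32N\le e^{8N}$, we obtain (18).

**⋄ Step 2: proof of (2).** Take
$$N=\lceil\kappa h(k)/32\rceil,\qquad64\omega=e^{-32/\kappa},\qquad U=k^{1/2-d+\kappa/2}.$$
As $N=k^{o(1)}$, inequality (18) applies to all $|u|\ge U$ when $k$ is large. It gives
$$\sup_{|u|\ge U}|\varphi(u)|\le Ke^{-(1-\kappa/4)h(k)}, \tag{19}$$
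and (2) follows.

**⋄ Step 3: proof of (3).** Let $Y=X_0+\mu\ge0$ and $x>0$. The function $f(y)=(1-|y|/(2x))^+$ is the characteristic function of a probability measure $Q$. Since $f(Y+2lx)=0$ for $l\ge1$,
$$\mathbb Ef(Y)=\sum_{l=0}^N(-1)^l\binom Nl\mathbb Ef(Y+2lx)=\int(1-e^{2\mathrm iux})^N\,\mathbb Ee^{\mathrm iuY}\,Q(du).$$
Hence, for all $N\ge1$ and $U>0$,
$$\tfrac12\mathbb P(Y\le x)\le(2Ux)^N+2^N\sup_{|u|\ge U}|\varphi(u)|. \tag{20}$$
Take $N$ and $U$ as in Step 2, and $x=k^{d-1/2-\kappa}$. Then $2Ux\to0$, so the first term is eventually at most $e^{-h(k)}$. By (19), the second is at most $Ke^{-(1-\kappa/2)h(k)}$. This proves (3).

**⋄ Step 4: the corollary.** The first part is Theorem 4 with $h(k)=\gamma\log k$ and $\kappa$ small.

For the second part, apply Theorem 2 with the same $h$. We have $T(k)\le Kk^{d-1/2}\sqrt{\log k}$. Taking for $k$ a large constant multiple of $(\sqrt{\log(1/x)}/x)^{2/(1-2d)}$ gives the stated lower bound, which rules out the tail bound for $\theta>\theta^*$.

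Finally, suppose that $\varphi(u)=O(|u|^{-\theta})$ for this process. Use (20) with $U=x^{\kappa-1}$ and a large fixed $N$. We get $\mathbb P(Y\le x)=O(x^{(1-\kappa)\theta})$ for every $0<\kappa<1$, and so $\theta\le\theta^*$. ∎

### 5.5. Proof of Theorem 6

Assume **(M)**, fix $g\ge1$, and write $Y_t=V_tZ_t$. As in the example of [1], we recover information about the past from the future. Here the information comes from the times at which $Y_t$ is close to zero.

Choose $\omega$ with $\theta(1/2-d)<\omega<1$. For $k>g$, let $n=\lfloor k^\omega\rfloor$ and $J=[k,k+n)$. All limits below are taken as $k\to\infty$.

**⋄ Step 1: the minimum of $Y$ over $J$.** Let $x,M>0$, $I_t=\mathbf 1\{V_t\le M\}$ and $\pi=\mathbb P(Z_0\le x/M)$. Given $(V_s)_{s\le t}$ and $(Z_s)_{s<t}$, the variable $\mathbf 1\{Y_t>x\}e^{\pi I_t}$ has mean at most $(1-\pi I_t)e^{\pi I_t}\le1$. Its product over $t\in J$ therefore has mean at most one. Markov's inequality gives
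$$\mathbb P\Big(\min_JY_t>x\Big)\le e^{-\pi n/2}+\mathbb P\Big(\sum_JI_t<\frac n2\Big)\le e^{-\pi n/2}+2\mathbb P(V_0>M).$$
For $x=\kappa k^{d-1/2}$, with $\kappa$ and $M$ fixed, we have $\pi n\to\infty$. Hence $\min_JY_t=o_{\mathbb P}(k^{d-1/2})$.

**⋄ Step 2: the contribution of the past.** For $t\in J$, write $Y_t=A_t+R_t$ with
$$A_t=\mu+\sum_{s=g}^t\psi_{t-s}\epsilon_s,\qquad R_t=\sum_{s<g}\psi_{t-s}\epsilon_s.$$
Put $R_k'=\sum_{s\le0}\psi_{k-s}\epsilon_s$. By (4), $\|R_{t+1}-R_t\|_2=O(k^{d-3/2})$ uniformly on $J$, and $\|R_k-R_k'\|_2=O(k^{d-1})$. As $n=o(k)$, it follows that $\max_J|R_t-R_k'|=o_{\mathbb P}(k^{d-1/2})$. With Step 1, this gives
$$R_k'=-\min_JA_t+o_{\mathbb P}(k^{d-1/2}). \tag{21}$$

**⋄ Step 3: the contradiction.** By (4), the functions $y\mapsto k^{1-d}\psi_{\lfloor ky\rfloor}$ converge to $c_0y^{d-1}$ in $\mathbb L^2[1,\infty)$. Approximate this limit by a step function carried by finitely many disjoint compact intervals. The corresponding weighted sum of the noise is asymptotically normal, by **(M)** and (6). By **(A0)**, the $\mathbb L^2$ error in the sum converges to the $\mathbb L^2$ error of the approximation. Therefore $k^{1/2-d}R_k'$ converges in law to $\mathcal N(0,c_0^2/(1-2d))$.

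Consider the events
$$\{R_k'>0\}\in\mathcal F_{-\infty}^0\qquad\text{and}\qquad\{\min_JA_t<0\}\in\mathcal F_g^\infty.$$
By this convergence and (21), both have probability tending to $1/2$, and their symmetric difference has probability tending to zero. Thus $\alpha(g)\ge1/4$. Since $g$ is arbitrary, this contradicts **(M)**. ∎
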